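\documentclass{article}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\numberwithin{equation}{section}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Prop}[Thm]{Proposition}
\theoremstyle{definition}
\newtheorem{Rmk}[Thm]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\T}{\mathbb{T}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\curl}{curl}

\title{Recovering a Stochastically Perturbed Navier-Stokes Flow on the Torus from Observations at One Point}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Leray solutions of the Navier-Stokes equations on the 2D or 3D torus, driven by an additive, spatially homogeneous noise with known covariance and unobserved realization. If the noise is sufficiently regular and acts on every mode, then the pressure, its gradient and the velocity gradient, recorded at one point during an arbitrarily short time, almost surely determine the entire velocity field. The reconstruction uses neither the viscosity nor the initial condition. In 2D a similar record suffices for the four-mode forcing of Hairer and Mattingly. For sufficiently regular power-law noise, the pressure at one point determines the viscosity and the pressure on any ball determines the flow, while in 2D no finite family of velocity sensors determines either.
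\end{abstract}

\section{Introduction}

An inference problem for a stochastic partial differential equation (SPDE) is called \emph{singular} if different values of the parameter give mutually singular laws for the observations. The parameter can then be read off from one sample path on a finite time interval. For linear parabolic equations this was developed into a method of estimation in \cite{HKR,HR}. Cialenco and Glatt-Holtz \cite{CGH} carried it over to the 2D Navier-Stokes equations, where they recovered the viscosity from the first $N$ Fourier modes as $N\to\infty$. Their approach has since been applied to other semilinear equations \cite{PS} and to the primitive equations \cite{CHL}.

These results raise the question of \emph{how much of the flow has to be seen}. Spectral estimators use more and more modes. Estimators based on local measurements \cite{AR,ACP} use averages at finer and finer spatial scales. The estimator of \cite{NS} uses longer and longer times. For the one-dimensional heat equation with space-time white noise one point is enough, because the diffusivity appears in the quartic variation of the signal \cite{PT}. That mechanism disappears for the spatially regular noise of \cite{CGH}.

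The same question for the \emph{state} of the fluid is the subject of data assimilation. Finitely many nodal values determine a 2D flow asymptotically as $t\to\infty$ \cite{FT}, and there are algorithms built on this fact \cite{AOT,BFLZ}. In the deterministic case finitely many modes can also identify the viscosity, under non-degeneracy conditions \cite{BH,MSW}. These theories use the forcing as an input, and the number of observations they require grows with the Reynolds number. For analytic steady forces, finitely many samples distinguish the points of the attractor once their number exceeds a multiple of its dimension \cite{FR,KR}.

A fluid driven by infinitely many unobserved Brownian motions has no finite-dimensional set of possible states, and one would not expect a few scalar signals to keep track of it. We show that they do, provided that they involve the pressure. We consider
\begin{equation}\label{eq:NSE}
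 dU+\big((U\cdot\nabla)U-\nu\Delta U+\nabla P\big)dt=\sigma\,dW,\qquad \nabla\cdot U=0,\qquad U(0)=U_0,
\end{equation}
on $\T^d=(\mathbb R/2\pi\mathbb Z)^d$, $d\in\{2,3\}$. The noise is divergence free, and $U$, $P$ and $\sigma W$ have zero spatial mean. The noise used in \cite{CGH} is $\sigma=A^{-\gamma}$, where $A$ is the Stokes operator, $d=2$ and $\gamma>1$. Our main results are as follows.

\begin{Thm}\label{thm:intro}
Let $U$ be a Leray solution of \eqref{eq:NSE}, observed continuously in time on an arbitrary open interval $J$. Suppose that the operator $\sigma$ is known and commutes with translations, while $\nu$, $U_0$ and $W$ are unknown.
\begin{itemize}
\item[(i)] If $\sigma$ is injective and $\sigma W$ takes values in $H^r$ for some $r>d/2+1$, then
\[
 P(t,0),\quad \nabla P(t,0),\quad \nabla U(t,0),\qquad t\in J,
\]
almost surely determine $U$ on all of $J\times\T^d$.
\item[(ii)] If $d=2$ and the forced wave vectors are $\pm(1,0)$ and $\pm(1,1)$, then $\nabla P(t,0)$, $U(t,0)$ and $\nabla U(t,0)$ determine both $U$ and $\nu$.
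\item[(iii)] Let $\sigma=A^{-\gamma}$. If $\gamma>d/2$, the scalar signal $P(t,0)$ determines $\nu$. If $\gamma>(d+1)/2$, the pressure on any ball determines $U$.
\item[(iv)] Let $d=2$ and $\sigma=A^{-\gamma}$ with $\gamma>3/2$. No finite collection of Fourier coefficients of $U$ and point values of $U$ and $\nabla U$ determines $\nu$ or $U$.
\end{itemize}
\end{Thm}

The record in (i) consists of six real signals in 2D and twelve in 3D, at every Reynolds number. No genericity or analyticity is assumed. In 3D the result applies to every Leray solution, whether or not it is unique or globally regular. To our knowledge, no exact recovery of a solution of \eqref{eq:NSE} with non-degenerate noise from finitely many signals was previously known. We also give versions that do not depend on the normalization of the pressure, and we show that the estimators behind (i) and the first part of (iii) remain consistent for dense, noisy, discrete samples. We do not claim a useful rate of convergence.

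Our starting point is that the quadratic covariation of two observed signals is another observed signal. This idea is not new. It appears in the work of Yor \cite{Yor} and Auerhan and L\'epingle \cite{AL} on filtrations of quadratic Brownian martingales, and in filtering with signal-dependent observation noise \cite{CKX}. In infinite dimensions the difficulty is to prove that iterating it, for one given set of physical sensors, misses nothing. We reduce this to the cyclicity of a family of compact operators, which we prove by a maximum principle derived from the Poisson equation for the pressure. For (ii) we combine the observation algebra of control theory \cite{HK} with the bracket computation of Hairer and Mattingly \cite{HM}. For (iii) we use the splitting of \cite{CGH} into a Gaussian part and a smoother residual. We also use the roughness of the nonlinear term relative to the noise; see \cite{Liang} for a related singularity under time reversal.

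Section~\ref{sec:setting} contains the functional setting and the pathwise properties of solutions. In Section~\ref{sec:main} we derive the estimators and state the results precisely. The proofs are in Section~\ref{sec:proofs}.

\section{Mathematical Setting}\label{sec:setting}

\subsection{The Equation and its Solutions}

We give $\T^d$ the normalized Lebesgue measure. Let $H$ be the space of real, mean zero, divergence free $L^2$ vector fields, with inner product $(\cdot,\cdot)$, norm $|\cdot|$ and orthogonal projection $P_H$. Let $A=-\Delta$, with orthonormal trigonometric eigenfunctions $\Phi_k$ and eigenvalues $\lambda_k$. For $s\in\mathbb R$, the space $H^s$ has norm $\|u\|_s=|A^{s/2}u|$, and $\langle\cdot,\cdot\rangle$ denotes the pairing of $H^{-s}$ with $H^s$. Put $B(u,w)=P_H(u\cdot\nabla w)$ and $B(u)=B(u,u)$. Then \eqref{eq:NSE} reads
\begin{equation}\label{eq:abs}
 dU+(\nu AU+B(U))\,dt=\sigma\,dW,\qquad U(0)=U_0\in H,
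\end{equation}
where $\nu>0$ and $W$ is a cylindrical Wiener process on $H$.

Throughout, $\sigma$ is a symmetric nonnegative operator which commutes with translations and satisfies
\[
 r_*:=\sup\{r:\ \sigma\text{ is Hilbert-Schmidt from }H\text{ to }H^r\}>d/2 .
\]
Thus $\sigma$ is a Fourier multiplier, and it maps $H^a$ to $H^{a+s}$ for all $a$ and all $s<r_*$. For $\sigma=A^{-\gamma}$ we have $r_*=2\gamma-d/2$. Following \cite{CGH}, we write
\[
 U=\bar U+R,\qquad \bar U(t)=\int_0^te^{-\nu(t-t')A}\sigma\,dW(t').
\]
For $r<r_*$, almost surely $\bar U$ is continuous in $H^{r+1}$, and $\sigma W$ is locally H\"older continuous in $H^r$ with every exponent below $1/2$ \cite[Chapter 5]{DZ}.

A \emph{Leray solution} is an adapted, weakly continuous, $H$-valued process on some stochastic basis which solves \eqref{eq:abs} in the sense of distributions and has the following property. Almost surely $R\in L^\infty_{loc}([0,\infty);H)\cap L^2_{loc}([0,\infty);H^1)$ and, for almost every $a$ and all $t\ge a$,
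\begin{equation}\label{eq:energy}
 \tfrac12|R(t)|^2+\nu\int_a^t\|R\|_1^2\,dt'\le\tfrac12|R(a)|^2+\int_a^t\langle B(U,R),\bar U\rangle\,dt'.
\end{equation}
In 2D this is the usual unique solution. In 3D such solutions exist for every $U_0\in H$ \cite[Theorem 2.3 and Proposition 3.2]{Rom}.

\subsection{The Pressure}

For divergence free $u,w$, let $p(u,w)$ be the mean zero solution of
\begin{equation}\label{eq:poisson}
 -\Delta p(u,w)=\sum_{l,m}\partial_l\partial_m(u_lw_m)=\Tr(\nabla u\,\nabla w).
\end{equation}
Then $P=p(U,U)$. The map $p$ is symmetric and bilinear. For $s>d/2$ it is bounded from $H^s\times H^s$ to the scalar Sobolev space of order $s$.

Let $G$ be the Green function, $-\Delta G=\delta_0-1$. It is even, it is real analytic away from $0$, and near $0$ it differs from the Euclidean Green function by a smooth function. If $w$ vanishes near $x$, then
\begin{equation}\label{eq:green}
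 p(u,w)(x)=\int_{\T^d}\nabla^2G(y-x)\,u(y)\cdot w(y)\,dy .
\end{equation}

\subsection{Regular Times}

We call $t>0$ \emph{regular} if $U$ is continuous with values in $H^1$ near $t$. This is a property of the sample path.

\begin{Lem}\label{lem:reg}
The following hold almost surely.
\begin{itemize}
\item[(i)] The regular times form an open set of full measure. If $d=2$, every $t>0$ is regular.
\item[(ii)] If $I$ is a compact interval of regular times and $r<r_*$, then $U\in C(I;H^{r+1})$ and $R\in C(I;H^{r+2})$.
\item[(iii)] For $s<r_*$ there is a deterministic $\beta>0$ such that $U-\sigma W\in C^{1/2+\beta}(I;H^s)$ for every such $I$.
\end{itemize}
\end{Lem}

\begin{proof}
Part (i) is Leray's argument \cite{Tem}, applied pathwise to
\[
 \partial_tR+\nu AR+B(R+\bar U)=0 .
\]
Here $\bar U$ is continuous with values in $H^{r+1}$ for some $r>d/2$. For almost every $a$ we have both $R(a)\in H^1$ and \eqref{eq:energy}. From such an $a$ there is a strong solution $R'$, continuous in $H^1$, on some interval $[a,a+\delta_a)$, with $\delta_a=\infty$ if $d=2$. By \eqref{eq:energy}, the difference $w=R-R'$ satisfies
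\[
 \tfrac12|w(t)|^2+\nu\int_a^t\|w\|_1^2\,dt'\le C\int_a^t\|R'+\bar U\|_1|w|^{1/2}\|w\|_1^{3/2}\,dt'.
\]
Hence $w=0$ by the Young and Gronwall inequalities, and $(a,a+\delta_a)$ consists of regular times. If such an $a$ is not itself regular, it is the left endpoint of a component of the regular set. There are only countably many of these.

For (ii), recall that $B$ is continuous from $H^\rho$ to $H^{\rho-3/2}$ for $\rho\ge1$. If $U$ is continuous in $H^\rho$ on an open interval, Duhamel's formula shows that $R$ is continuous in $H^{\rho+1/4}$ there. Finitely many steps give continuity of $U$ in $H^{r+1}$ for any $r<r_*$. Then $B(U)$ is continuous in $H^r$ for all $r<r_*$, and Duhamel's formula gives the claim for $R$.

For (iii), fix $r$ with $s<r<\min\{r_*,s+1\}$, and $\theta<1/2$. On $I$, the process $U-\sigma W$ is Lipschitz in $H^{r-1}$, $U$ is bounded in $H^{r+1}$, and $\sigma W$ is $\theta$-H\"older in $H^r$. Split an increment of $U-\sigma W$ over a time $h\le1$ at the frequency $\Lambda=h^{-1/2}$. Its $H^s$ norm is at most
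\[
 C\big(\Lambda^{s-r+1}h+\Lambda^{s-r-1}+\Lambda^{s-r}h^\theta\big)\le Ch^{\theta+(r-s)/2}.
\]
It remains to take $\theta$ close to $1/2$.
\end{proof}

\subsection{A Limit Theorem for the Covariation}

For real functions $Y,Y'$ of time, set $t_i=(\lfloor n^2t\rfloor-i)/n^2$ and $\delta_iY=Y(t_{i-1})-Y(t_i)$, and define
\[
 \Gamma_n(Y,Y')(t)=n\sum_{i=1}^n\delta_iY\,\delta_iY',\qquad \Gamma(Y,Y')=\lim_{n\to\infty}\Gamma_n(Y,Y').
\]
We put $\Gamma=0$ where the limit does not exist. The value $\Gamma_n(Y,Y')(t)$ involves only the interval $[t-2/n,t]$. Hence the values assigned to a signal at non-regular times do not affect $\Gamma$ at regular times.

\begin{Lem}\label{lem:cov}
Let $0\le s<r_*$. There is a deterministic $\kappa\in(0,1/3]$ such that almost surely, for every compact interval $I$ of regular times and all continuous polynomials $F,F'$ on $H^s$,
\[
 \sup_{I}\big|\Gamma_n(F(U),F'(U))-\big(\sigma DF(U),\sigma DF'(U)\big)\big|\le Cn^{-\kappa},\qquad n\ge n_0 .
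\]
The random constants $C,n_0$ can be chosen uniformly over linear and quadratic forms $F,F'$ of norm at most one.
\end{Lem}

\begin{proof}
The tensor $n\sum_i\delta_i(\sigma W)\otimes\delta_i(\sigma W)$ is an average of $n$ independent copies of a fixed random element of the Hilbert space $H^s\otimes H^s$. This element has moments of all orders and mean $\sum_k\sigma\Phi_k\otimes\sigma\Phi_k$. By the Marcinkiewicz-Zygmund inequality with exponent $24$, the average is farther than $n^{-1/3}$ from its mean with probability $O(n^{-4})$. A bounded time interval involves $O(n^2)$ such tensors. By the Borel-Cantelli lemma, almost surely all of them are within $n^{-1/3}$ of the mean for large $n$.

Near $I$, both $U$ and $\sigma W$ are $4/9$-H\"older in $H^s$. The mean value theorem and Lemma~\ref{lem:reg}(iii) give
\[
 \delta_iF(U)=\langle DF(U(t)),\delta_i(\sigma W)\rangle+\rho_i,\qquad |\rho_i|\le C(n^{-1-2\beta}+n^{-4/3}).
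\]
Thus $n\sum_i\rho_i^2\le Cn^{-2\kappa}$ with $\kappa=\min\{2\beta,1/3\}$. The same holds for $F'$, and the Cauchy-Schwarz inequality finishes the proof. The constants depend on $F,F'$ only through bounds for their first two derivatives on a ball containing the path.
\end{proof}

\section{Estimators for $U$ and $\nu$: Derivation and the Main Results}\label{sec:main}

A \emph{record} is a family of real signals computed from $U$. We say that it \emph{determines} the flow, or the viscosity, if for every bounded open interval $J\subset(0,\infty)$ there is a measurable rule which, applied to the record on $J$, almost surely returns $U|_J$, or $\nu$. The rule may depend on $\sigma$. It may not depend on $\nu$, on $U_0$ or on the choice of Leray solution. All our rules consist of countably many algebraic operations and limits. By Lemma~\ref{lem:reg}(i) and weak continuity, it suffices to recover $U$ at regular times.

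Fix $0\le s<r_*$. Let $\ell\in H^{-s}$, and let $Q,Q':H^s\to H^{-s}$ be bounded and symmetric. At regular times Lemma~\ref{lem:cov} gives
\begin{equation}\label{eq:gamma}
\begin{split}
 \Gamma\big(\langle QU,U\rangle,\langle\ell,U\rangle\big)&=2\langle Q\sigma^2\ell,U\rangle,\\
 \Gamma\big(\langle QU,U\rangle,\langle Q'U,U\rangle\big)&=2\langle(Q\sigma^2Q'+Q'\sigma^2Q)U,U\rangle .
\end{split}
\end{equation}
The covariation of two linear signals is a known constant. A quadratic signal, in contrast, produces new signals each time it is used.

Suppose that $\sigma$ is injective. Then $\ell$ is specified by the vector $g=\sigma\ell\in H$, and $Q$ by the symmetric trace class operator $K=\sigma Q\sigma$ on $H$. We call $g$ or $K$ \emph{available} if the corresponding signal is obtained at regular times from the record by finitely many applications of $\Gamma$ and linear combinations with known constant coefficients. By \eqref{eq:gamma},
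\begin{equation}\label{eq:rules}
 g,\ K,\ K'\text{ available}\quad\Longrightarrow\quad Kg\ \text{ and }\ K\circ K':=KK'+K'K\ \text{ available}.
\end{equation}
To recover the flow we will show that the available vectors are dense in $H$.

For the viscosity, let $\sigma=A^{-\gamma}$ with $\gamma>d/2$, take $s\in(d/2,r_*)$, and suppose that we record one of the scalars
\begin{equation}\label{eq:scalar}
 P(t,0)\qquad\text{or}\qquad P(t,0)-P(t,x_1),\quad x_1\ne0 .
\end{equation}
After division by a known constant this is $Y_1=\langle QU,U\rangle$, where $K=\sigma Q\sigma$ has operator norm one. Define $Y_{n+1}=\frac14\Gamma(Y_1,Y_n)$. By \eqref{eq:gamma},
\begin{equation}\label{eq:Yn}
 Y_n=(K^{n-2}\sigma QU,\sigma QU),\qquad n\ge2 .
\end{equation}
Formally $Y_n=(K^nv,v)$ with $v=\sigma^{-1}U$. At high frequencies $v$ should resemble a Gaussian field with covariance $(2\nu A)^{-1}$. We therefore put $f_m(x)=1-(1-x^2)^m$ and match $(f_m(K)v,v)$ with its approximate mean. This leads to
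\begin{equation}\label{eq:nuhat}
 \hat\nu_m(t)=\frac{\tau_m}{2\sum_{n=1}^m(-1)^{n-1}\binom mnY_{2n}(t)},\qquad \tau_m=\Tr\big(A^{-1}f_m(K)\big).
\end{equation}

We now state the main results. In the case $j=1$ below, and for the second signal in \eqref{eq:scalar}, the record is unchanged when a function of time is added to $P$.

\begin{Thm}\label{thm:point}
Let $d\in\{2,3\}$ and $j\in\{0,1\}$. Suppose that $\sigma$ is injective and $r_*>d/2+1+j$. Then the record
\begin{equation}\label{eq:record}
 \partial_d^jP(t,0),\qquad\nabla\partial_d^jP(t,0),\qquad\nabla U(t,0)
\end{equation}
determines the flow. More precisely, for $s\in(d/2+1+j,r_*)$ there is an orthonormal basis $\{\psi_n\}$ of $H^s$, depending only on $\sigma,s,j$, whose dual basis $\{\ell_n\}$ has every $\sigma\ell_n$ available. At all regular times,
\begin{equation}\label{eq:series}
 U(t)=\sum_{n\ge1}\langle\ell_n,U(t)\rangle\,\psi_n\quad\text{in }H^s .
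\end{equation}
\end{Thm}

\begin{Thm}\label{thm:finite}
Let $d=2$. Suppose that the range $E$ of $\sigma$ is spanned by the modes with wave vectors in a finite symmetric set which generates $\mathbb Z^2$ and contains two vectors of different lengths. Choose $m$ such that $w\mapsto(\partial^\alpha w(0))_{|\alpha|\le m}$ is injective on $E$. Then $\nabla P(t,0)$ and $\partial^\alpha U(t,0)$, $|\alpha|\le m$, determine the flow and the viscosity. If there are four wave vectors, one may take $m=1$.
\end{Thm}

\begin{Thm}\label{thm:pressure}
Let $d\in\{2,3\}$ and $\sigma=A^{-\gamma}$.
\begin{itemize}
\item[(i)] If $\gamma>d/2$, then for each $t>0$ we have $\hat\nu_m(t)\to\nu$ almost surely on the event that $t$ is regular. In particular, either signal in \eqref{eq:scalar} determines the viscosity.
\item[(ii)] If $j\in\{0,1\}$ and $\gamma>(d+1+j)/2$, then for every open ball $\mathcal O$ the record $\nabla^jP(t,x)$, $x\in\mathcal O$, determines the flow.
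\end{itemize}
\end{Thm}

\begin{Thm}\label{thm:no}
Let $d=2$, $\sigma=A^{-\gamma}$ with $\gamma>1$, and fix $T>0$ and a smooth $U_0$. Let $Y$ consist of finitely many Fourier coefficients and point values of $U$ on $[0,T]$. If $\gamma>3/2$, point values of $\nabla U$ are allowed too. Then, for every measurable $\Psi$,
\[
 \Prb_\nu(\Psi(Y)=\nu)=0\quad\text{for all but countably many }\nu .
\]
The record $Y$ determines neither the viscosity nor the flow.
\end{Thm}

\section{Proof of the Main Theorems}\label{sec:proofs}

\subsection{A Rigidity Property of the Pressure Gradient}

Fix $j\in\{0,1\}$ and $s>d/2+1+j$. Write $q=\partial_d^jp$ and define
\[
 \langle Q_0u,w\rangle=q(u,w)(0),\qquad\langle Q_iu,w\rangle=\partial_iq(u,w)(0),\quad 1\le i\le d.
\]
These forms are bounded on $H^s$, and the first is bounded on $H^{s-1}$.

\begin{Lem}\label{lem:rigid}
If $w\in H^s$ and $Q_iw=0$ for $1\le i\le d$, then $w=0$.
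\end{Lem}

\begin{proof}
On $\T^d\setminus\{0\}$ let $\Theta=\nabla^3\partial_d^jG$. This is a real analytic, symmetric, trace-free tensor. Write $\Theta_i$ for the matrix $(\Theta_{iln})_{l,n}$. Test $Q_iw=0$ against the divergence free field $\partial_m\psi\,\mathbf e_l-\partial_l\psi\,\mathbf e_m$, where $\psi\in C_c^\infty(\T^d\setminus\{0\})$. Since $w\in C^1$, formula \eqref{eq:green} gives
\[
 \sum_n\partial_m(\Theta_{iln}w_n)=\sum_n\partial_l(\Theta_{imn}w_n)\quad\text{on }\T^d\setminus\{0\}.
\]
The terms containing $\nabla\Theta$ cancel, because $\nabla\Theta$ is symmetric. For the trace-free matrix $N=(\partial_mw_n)_{n,m}$ we obtain
\begin{equation}\label{eq:centre}
 \Theta_iN\ \text{ is symmetric},\qquad1\le i\le d .
\end{equation}

Let $d=2$. Then
\[
 \Theta_1=\begin{pmatrix}a&b\\b&-a\end{pmatrix},\qquad\Theta_2=\begin{pmatrix}b&-a\\-a&-b\end{pmatrix}.
\]
As $\Theta$ is analytic and unbounded near $0$, we have $(a,b)\ne0$ on a dense set. There $\Theta_1,\Theta_2$ span the trace-free symmetric matrices. The product of such a matrix with an antisymmetric one is symmetric. So \eqref{eq:centre} says that the symmetric part of $N$ commutes with all trace-free symmetric matrices. Being trace-free, it vanishes. Taking the divergence gives $\Delta w=0$, and so $w=0$.

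Let $d=3$, and let $E_{lm}$ be the matrix units. Differentiating $1/|x|$ shows that, as $h\downarrow0$, the triple $h^{4+j}(\Theta_1,\Theta_2,\Theta_3)(h\mathbf e_3)$ tends to a nonzero multiple of
\[
 \big(E_{13}+E_{31},\ E_{23}+E_{32},\ \mathrm{diag}(1,1,-2)\big).
\]
For this limit, the first condition in \eqref{eq:centre} gives $N_{12}=N_{32}=0$ and $N_{11}=N_{33}$. The second gives $N_{21}=N_{31}=0$ and $N_{22}=N_{33}$. The third then gives $N_{13}=N_{23}=0$. Thus the only trace-free solution is $N=0$. It follows that the linear system \eqref{eq:centre} on trace-free matrices has full rank at $h\mathbf e_3$ for small $h$. By analyticity of its minors it has full rank on a dense set. Hence $\nabla w=0$ and $w=0$.
\end{proof}

\subsection{Reconstruction from One Point}

Assume the hypotheses of Theorem~\ref{thm:point}, with $s<r_*$. Put $K_i=\sigma Q_i\sigma$ for $0\le i\le d$. Let $\mathcal G\subset H$ be spanned by the vectors $\sigma\ell$, where $\ell$ runs over the components of $u\mapsto\nabla u(0)$. Let $\mathcal L$ be the smallest linear space which contains $\mathcal G$ and is invariant under $K_0,\dots,K_d$.

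\begin{Prop}\label{prop:cyclic}
The space $\mathcal L$ is dense in $H$.
\end{Prop}

\begin{proof}
Suppose that $\mathcal M=\mathcal L^\perp\ne\{0\}$. Both $\mathcal M$ and $\mathcal M^\perp$ are invariant under the symmetric operators $K_i$, and
\begin{equation}\label{eq:flat}
 \nabla(\sigma v)(0)=0,\qquad v\in\mathcal M .
\end{equation}
We will find $v\ne0$ with $K_1v=\dots=K_dv=0$. As $\sigma$ is injective, this contradicts Lemma~\ref{lem:rigid} for $w=\sigma v$.

Since $Q_0$ is bounded on $H^{s-1}$, the operator $K_0$ maps $H^{-1}$ to $H^1$. Since $\sigma$ commutes with derivatives, the Leibniz rule gives
\begin{equation}\label{eq:leibniz}
 (K_iv,v')=\langle\partial_iv,K_0v'\rangle+\langle\partial_iv',K_0v\rangle,\qquad v,v'\in H,\quad1\le i\le d.
\end{equation}
If $K_0$ vanishes on $\mathcal M$, then \eqref{eq:leibniz} and the invariance of $\mathcal M$ show that every $K_i$ vanishes on $\mathcal M$, and we are done.

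Otherwise let $\mu\ne0$ be an eigenvalue of largest modulus of the compact operator $K_0|_{\mathcal M}$, with eigenvector $v\in\mathcal M$. Then $K_0-\mu$ is semidefinite on $\mathcal M$. We have $v=\mu^{-1}K_0v\in H^1$, and \eqref{eq:leibniz} becomes
\[
 K_iv=(K_0-\mu)\partial_iv .
\]
Write $\partial_iv=a_i+b_i$ with $a_i\in\mathcal M$ and $b_i\in\mathcal M^\perp$. Because $K_iv\in\mathcal M$, we get
\begin{equation}\label{eq:split}
 (K_0-\mu)b_i=0,\qquad K_iv=(K_0-\mu)a_i .
\end{equation}

We now compute $\Delta q(w,w)(0)$ for $w=\sigma v\in H^{s+1}$ in two ways. By \eqref{eq:poisson}, it is the value at $0$ of $-\partial_d^j\Tr(\nabla w\nabla w)$. This is zero by \eqref{eq:flat}, since $j\le1$. By the Leibniz rule and \eqref{eq:split},
\begin{align*}
 \tfrac12\Delta q(w,w)(0)&=\sum_i(K_0\partial_iv,\partial_iv)+\langle\Delta v,K_0v\rangle\\
 &=\sum_i\big((K_0-\mu)\partial_iv,\partial_iv\big)=\sum_i\big((K_0-\mu)a_i,a_i\big).
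\end{align*}
The last sum is therefore zero. Since $K_0-\mu$ is semidefinite on $\mathcal M$, we conclude that $(K_0-\mu)a_i=0$ for each $i$. By \eqref{eq:split}, $K_iv=0$ for $1\le i\le d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:point}]
The record \eqref{eq:record} makes $K_0,\dots,K_d$ and $\mathcal G$ available. By \eqref{eq:rules}, so is every vector in $\mathcal L$. Consider
\[
 \mathcal X=\{\ell\in H^{-s}:\ \sigma\ell\in\mathcal L\}.
\]
This space contains $Q_i\sigma g$ for all $g\in\mathcal L$. If $u\in H^s$ is annihilated by $\mathcal X$, then $\sigma Q_iu$ is orthogonal to $\mathcal L$ for every $i$. Proposition~\ref{prop:cyclic} gives $Q_iu=0$, and Lemma~\ref{lem:rigid} gives $u=0$. Hence $\mathcal X$ is dense in $H^{-s}$. It is spanned by countably many elements, and the Gram-Schmidt process yields an orthonormal basis $\{\ell_n\}\subset\mathcal X$ of $H^{-s}$. Its dual basis is $\{\psi_n\}$.
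\end{proof}

\subsection{Finitely Many Forced Modes}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
Here $r_*=\infty$ and all positive times are regular. Let $e_1,\dots,e_n$ be the images under $\sigma$ of an orthonormal basis of $E$. By the choice of $m$, there are linear combinations $y_1,\dots,y_n$ of the recorded velocity functionals with $y_i(e_l)=\delta_{il}$. Put
\[
 \pi u=u-\sum_iy_i(u)e_i,\qquad b(u)=-\pi(\nu Au+B(u)).
\]
Since $\pi$ vanishes on $E$, the process $\pi U$ is $C^1$ in time, with derivative $b(U)$.

Let $\mathcal A$ be the algebra of polynomials $F$, continuous on some $H^s$, such that $F(U)$ is obtained from the record by linear combinations, products, $\Gamma$ and time derivatives. For a vector field $\xi$ write $\partial_\xi F=\langle DF,\xi\rangle$. Lemma~\ref{lem:cov} gives
\begin{equation}\label{eq:de}
 \Gamma(F(U),y_i(U))=\partial_{e_i}F(U),
\end{equation}
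so $\mathcal A$ is invariant under each $\partial_{e_i}$. For $F\in\mathcal A$ let $F_\alpha=\partial_{e_1}^{\alpha_1}\cdots\partial_{e_n}^{\alpha_n}F$. Taylor's formula gives the finite sums
\[
 F(\pi U)=\sum_\alpha\frac{(-y(U))^\alpha}{\alpha!}F_\alpha(U),\qquad
 \partial_bF(U)=\sum_\alpha\frac{y(U)^\alpha}{\alpha!}\frac d{dt}F_\alpha(\pi U).
\]
Thus $\mathcal A$ is also invariant under $\partial_b$. Although $b$ depends on $\nu$, the operations performed on the signals do not.

Let $E'$ be the space of trigonometric polynomials $e\in H$ for which $\partial_e$ lies in the Lie algebra generated by $\partial_{e_1},\dots,\partial_{e_n},\partial_b$, with an expression independent of $\nu$. It contains $E$. The commutator $[\partial_e,[\partial_{e'},\partial_b]]$ is the derivative in the direction $-\pi(B(e,e')+B(e',e))$, and $\pi-I$ has range in $E$. Therefore
\[
 e,e'\in E'\quad\Longrightarrow\quad B(e,e')+B(e',e)\in E'.
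\]
This operation produces the modes $\pm(k+l)$ from the modes $\pm k$ and $\pm l$ whenever $k,l$ are non-parallel and of different lengths. Under our assumption on the forced set, such steps reach every nonzero wave vector \cite[Proposition 4.4]{HM}. Hence $E'$ contains all trigonometric polynomials in $H$.

Applying $\partial_e$ to the recorded forms $\partial_ip(u,u)(0)$, we obtain $\langle Q_iU,e\rangle$, with $j=0$, for all such $e$ and $1\le i\le d$. By Lemma~\ref{lem:rigid} these functionals separate the points of $H^3$. The Gram-Schmidt process recovers $U$ as in \eqref{eq:series}.

Let $\Pi$ be the orthogonal projection onto $E^\perp$. We can read $\nu$ from
\[
 \frac d{dt}\Pi U+\Pi B(U)=-\nu A\Pi U
\]
unless $\Pi U=0$ throughout $J$. In that case $\Pi B(U)=0$ on $J$. Two applications of \eqref{eq:de} then give $B(e,e')+B(e',e)\in E$ for all $e,e'\in E$, which contradicts the generation of all modes.

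Finally, suppose that the wave vectors are $\pm k_1,\pm k_2$, necessarily non-parallel. For $w=\sum_ik_i^\perp(\alpha_i\cos k_i\cdot x+\beta_i\sin k_i\cdot x)$, the value $w(0)$ gives the $\alpha_i$ and $\nabla w(0)$ gives the $\beta_i$. So $m=1$ suffices.
\end{proof}

\subsection{Consistency of the Viscosity Estimator}

Let $\sigma=A^{-\gamma}$ with $\gamma>d/2$, and let $Q,K,\tau_m$ be as in \eqref{eq:Yn} and \eqref{eq:nuhat}.

\begin{Lem}\label{lem:trace}
For large $m$ we have $\tau_m\ge c\log m$ if $d=2$, and $\tau_m\ge c\,m^{1/(8\gamma)}$ if $d=3$.
\end{Lem}

\begin{proof}
We work in the complexification of $H$. By \eqref{eq:green}, $Qw=P_H(Mw)$ whenever $w$ vanishes near the observation points. Here $M$ is a symmetric matrix function, smooth away from these points and unbounded near $0$. Choose a smooth real $\chi$, vanishing near them, with $\bar M=\int\chi M\,dx\ne0$. Choose a unit vector $a$ with $a\cdot\bar Ma\ne0$.

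For $k$ in an open cone $\mathcal C$ of vectors nearly orthogonal to $a$, the normalized projection $a_k$ of $a$ onto $k^\perp$ satisfies $|a_k\cdot\bar Ma_k|\ge c$. For $k\in\mathcal C\cap\mathbb Z^d$ put
\[
 e_k=a_ke^{ik\cdot x},\qquad w_k=\frac1{i|k|^2}\big[a_k(k\cdot\nabla)-k(a_k\cdot\nabla)\big](\chi e^{ik\cdot x}).
\]
The field $w_k$ is divergence free and has mean zero, and $e^{-ik\cdot x}w_k=\chi a_k+O(|k|^{-1})$ in every $C^n$ norm. The Fourier coefficients of $w_k$ and $Mw_k$ therefore decay rapidly in the distance from $k$, uniformly in $k$. For $z_k=\sigma^{-1}w_k$ and $|k|$ large it follows that
\[
 |z_k|\le C|k|^{2\gamma},\qquad|Kz_k|\le C|k|^{-2\gamma},\qquad|(Kz_k,e_k)|\ge c|k|^{-2\gamma}.
\]
Let $\Pi_m$ be the spectral projection of $K$ on $\{|\mu|\ge m^{-1/2}\}$. Splitting $Kz_k$ with $\Pi_m$ gives
\[
 c|k|^{-2\gamma}\le C|k|^{-2\gamma}|\Pi_me_k|+Cm^{-1/2}|k|^{2\gamma}.
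\]
Hence $|\Pi_me_k|\ge c'$ when $k_0\le|k|\le c''m^{1/(8\gamma)}$. Since $f_m(K)\ge(1-e^{-1})\Pi_m$ and the $e_k$ are orthonormal eigenfunctions of $A$, the trace $\tau_m$ is at least a constant times the sum of $|k|^{-2}$ over these $k\in\mathcal C$. This gives both bounds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pressure}(i)]
Define an increasing sequence of seminorms on $H^s$ by
\[
 [u]_m^2=\sum_{n=0}^{m-1}\big((I-K^2)^n\sigma Qu,\sigma Qu\big).
\]
We have $f_m(x)=x^2\sum_{n<m}(1-x^2)^n$. By \eqref{eq:Yn}, $\hat\nu_m(t)=\tau_m/(2[U(t)]_m^2)$ at regular times. For $v\in H$ we also have $[\sigma v]_m^2=(f_m(K)v,v)\le|v|^2$. Since $r_*+2>2\gamma$, Lemma~\ref{lem:reg}(ii) gives, at regular times,
\[
 \sup_m\big|[U(t)]_m-[\bar U(t)]_m\big|\le\|R(t)\|_{2\gamma}<\infty .
\]
By Lemma~\ref{lem:trace} it remains to show that $[\bar U(t)]_m^2/\tau_m\to1/(2\nu)$ almost surely.

The Gaussian field $\bar U(t)$ has covariance $\sigma\mathsf C\sigma$, where $\mathsf C=(2\nu A)^{-1}(I-e^{-2\nu tA})$. As $0\le f_m(K)\le I$ and $d\le3$,
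\[
 \E[\bar U(t)]_m^2=\Tr(\mathsf Cf_m(K))=\frac{\tau_m}{2\nu}+O(1),\qquad
 \mathrm{Var}\big([\bar U(t)]_m^2\big)\le2\Tr\mathsf C^2<\infty .
\]
Let $m_l$ be the first $m$ with $\tau_m\ge l$. Chebyshev's inequality and the Borel-Cantelli lemma give the desired convergence along $m_l$. Since $f_m/m$ decreases in $m$, we have $\tau_{m+1}/\tau_m\to1$, and so $\tau_{m_l}/l\to1$. Monotonicity in $m$ extends the convergence to the full sequence.

By Fubini's theorem and Lemma~\ref{lem:reg}(i), almost surely $\lim_m\hat\nu_m(t)=\nu$ for almost every $t\in J$. Thus the signal determines $\nu$.
\end{proof}

\subsection{Reconstruction from the Pressure Alone}

Assume the hypotheses of Theorem~\ref{thm:pressure}(ii), fix $s\in(d/2+1+j,r_*)$, and center $\mathcal O$ at $0$. The pressure is even in $U$, so we first recover $U$ up to sign.

\begin{Prop}\label{prop:pm}
With $\ell_n$ as in Theorem~\ref{thm:point}, every product $\langle\ell_n,U\rangle\langle\ell_m,U\rangle$ is obtained from the record at regular times. In particular, so is the pair $\{U(t),-U(t)\}$.
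\end{Prop}

\begin{proof}
We use the following fact twice.
\begin{quote}
$(*)$ A periodic distribution which has nonnegative Fourier coefficients and vanishes near $0$ is zero.
\end{quote}
To see this, test it against $\psi*\psi(-\cdot)$, where $\psi$ is real, has small support, and has a nonzero Fourier coefficient at any prescribed frequency.

\emph{Step 1: vorticity and strain.} We include spatial derivatives of the observed pressure in the record. Then $K_0,\dots,K_d$ are available. So are the operators $K^x$, $x\in\mathcal O$, associated with
\[
 \Delta p(u,u)(x)=\tfrac12|\curl u(x)|^2-|\nabla^{\rm sym}u(x)|^2 .
\]
For a matrix $N$ let $g_x(N)=\sigma\ell$, where $\langle\ell,u\rangle=N:\nabla u(x)$. With $\pi_k$ the projection onto $k^\perp$,
\begin{equation}\label{eq:gram}
 (g_0(N),g_x(N'))=\sum_{k\ne0}|k|^{-4\gamma}\,(\pi_kNk\cdot\pi_kN'k)\cos(k\cdot x).
\end{equation}
Let $\mathcal V_x$ and $\mathcal S_x$ be the images under $g_x$ of the antisymmetric and the symmetric matrices. Let $\Omega_x$ and $\Sigma_x$ be the orthogonal projections onto them.

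If $N$ is antisymmetric, then $\pi_kNk=Nk$, and lattice symmetry shows that \eqref{eq:gram} at $x=0$ equals $c\,N:N'$ with $c>0$. By translation invariance $\mathcal V_x\perp\mathcal S_x$. So $K^x$ is positive definite on $\mathcal V_x$, negative definite on $\mathcal S_x$, and zero on the complement of their sum. Consequently $\Omega_x$ and $\Sigma_x$ are polynomials in $K^x$ without constant term, and they are available. So is $\Omega_0\Omega_x\Omega_0$, because
\[
 2KK'K=K\circ(K\circ K')-K^2\circ K'.
\]

\emph{Step 2: an available projection of rank one.} If $d=3$, identify $\mathcal V_x$ isometrically with $\mathbb R^3$ by means of the matrices $Nk=a\times k$. By \eqref{eq:gram}, both $\Omega_x|_{\mathcal V_0}$ and $\Omega_0|_{\mathcal V_x}$ are represented by
\[
 C(x)=c\sum_{k\ne0}|k|^{-4\gamma}(|k|^2I-k\otimes k)\cos(k\cdot x),\qquad C(0)=I .
\]
If $d=2$, the corresponding $C(x)$ is a scalar. Shrink $\mathcal O$ so that $C(x)$ is positive definite on it. On $\mathcal V_0$, the operator $\Omega_0\Omega_x\Omega_0$ is $C(x)^2$, which has the same invariant subspaces as $C(x)$.

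These operators have no common nontrivial invariant subspace in $\mathcal V_0$. Otherwise $d=3$, and there are orthogonal unit vectors $a,b$ with $a\cdot C(x)b=0$ on $\mathcal O$. Applying $(a\cdot\nabla)(b\cdot\nabla)$ and $(*)$ gives $(a\cdot k)(b\cdot k)=0$ for all $k\in\mathbb Z^3$, which is impossible.

For $d=3$ it follows that some $C(x)^2$ is not scalar, and so has a simple eigenvalue. Its spectral projection is available. For $d=2$ we use $\Omega_0$ itself. In both cases $g\otimes g$ is available for some unit vector $g\in\mathcal V_0$.

\emph{Step 3: products of linear signals.} Write $a\odot b=a\otimes b+b\otimes a$, and let
\[
 \mathcal L'=\{a\in H:\ g\odot a\text{ is available}\}.
\]
This linear space contains $g$. For symmetric $K$ we have the identities
\begin{align*}
 (g\odot a)\circ(g\odot b)&=a\odot b+(a,g)\,g\odot b+(b,g)\,g\odot a+(a,b)\,g\odot g,\\
 K\circ(g\otimes g)&=g\odot Kg,\\
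 K\circ(g\odot a)&=Kg\odot a+g\odot Ka .
\end{align*}
By the first, $a\odot b$ is available for all $a,b\in\mathcal L'$. By the other two, $\mathcal L'$ is invariant under every available $K$.

Step 2 now gives $\mathcal V_0\subset\mathcal L'$. Hence $\mathcal V_x=\Omega_x\mathcal V_0$ and $\Sigma_0\mathcal V_x$ lie in $\mathcal L'$ for $x\in\mathcal O$. The latter spaces span $\mathcal S_0$. Indeed, suppose that $b=g_0(N)\in\mathcal S_0$ is orthogonal to every $\mathcal V_x$. Then $\sigma b$ has zero curl and zero divergence in $\mathcal O$, so it is harmonic there. The same is true of $N:\nabla(\sigma b)(x)$, which is \eqref{eq:gram} with $N'=N$. Applying $(*)$ to minus its Laplacian gives $\pi_kNk=0$ for all $k$, that is, $b=0$.

Thus $\mathcal L'$ contains $\mathcal G=\mathcal V_0+\mathcal S_0$, and therefore $\mathcal L$. In particular every $\sigma\ell_n\odot\sigma\ell_m$ is available. The last assertion follows from \eqref{eq:series}.
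\end{proof}

The sign has to come from the dynamics. For dyadic $\Lambda$ let $\varphi_\Lambda$ be the Littlewood-Paley multiplier $\varphi(k/\Lambda)$, where $\varphi$ is smooth, radial and supported in an annulus.

\begin{Lem}\label{lem:rough}
There is $c_\nu>0$ such that almost surely, for almost every $t$,
\[
 \lim_{\Lambda\to\infty}\Lambda^{4\gamma-d}\,|\varphi_\Lambda B(U(t))|^2=c_\nu|U(t)|^2 .
\]
\end{Lem}

\begin{proof}
Fix $t>0$ and work on the event that it is regular. Take $r$ with $\max\{d/2,r_*-1\}<r<r_*$. We have $B(U)=U\cdot\nabla U+\nabla P$, and $\nabla P$ has Sobolev regularity $r+1$ by \eqref{eq:poisson} and Lemma~\ref{lem:reg}. The commutator estimate \cite[Lemma 2.100]{BCD} gives
\[
 |\varphi_\Lambda(U\cdot\nabla U)-U\cdot\nabla\varphi_\Lambda U|\le C\Lambda^{-r-1}\|U\|_{r+1}^2 .
\]
Since $R\in H^{r+2}$, we conclude that
\begin{equation}\label{eq:para}
 |\varphi_\Lambda B(U)-U\cdot\nabla\varphi_\Lambda\bar U|=O(\Lambda^{-r-1})=o(\Lambda^{d/2-2\gamma}).
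\end{equation}

Consider the functions $m_\Lambda^{il}=\Lambda^{4\gamma-d}\,\partial_i\varphi_\Lambda\bar U\cdot\partial_l\varphi_\Lambda\bar U$. A fixed Fourier coefficient of $m_\Lambda^{il}$ is a sum of $O(\Lambda^d)$ terms of size $O(\Lambda^{-d})$ in mean square. Each term is correlated with boundedly many others, so the variance is $O(\Lambda^{-d})$. The mean is zero at nonzero frequencies. At frequency zero it is a Riemann sum converging to
\[
 \frac{d-1}{2\nu}\int\varphi(\xi)^2\,\xi_i\xi_l\,|\xi|^{-4\gamma-2}\,d\xi=:c_\nu\delta_{il}.
\]
By the Borel-Cantelli lemma all Fourier coefficients converge almost surely. The $L^1$ norms are bounded, since $|m_\Lambda^{il}|\le\sum_nm_\Lambda^{nn}$. So $m_\Lambda^{il}\to c_\nu\delta_{il}$ weakly as measures. Test against the continuous functions $U_iU_l$, use \eqref{eq:para}, and apply Fubini's theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pressure}(ii)]
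The record gives a pressure difference, so $\nu$ is known by part (i). Fix a compact interval $I\subset J$ with rational endpoints. Consider the event that $I$ consists of regular times at which $U\ne0$. On this event, a continuous selection $\tilde U$ from the pairs in Proposition~\ref{prop:pm} equals $\varepsilon U$ for a constant sign $\varepsilon$.

Divide $I$ into $2^\Lambda$ intervals $[t_i,t_{i+1}]$ of length $h$. Let $b_i=\varphi_\Lambda B(U(t_i))$, which equals $\varphi_\Lambda B(\tilde U(t_i))$. We can compute
\[
 Z_\Lambda=\sum_i\Big(b_i,\ \varphi_\Lambda\Big[\tilde U(t_{i+1})-\tilde U(t_i)+\nu\int_{t_i}^{t_{i+1}}A\tilde U\,dt\Big]\Big).
\]
Since $B(U)$ is $1/3$-H\"older in $H$ on $I$, equation \eqref{eq:abs} gives
\[
 \varepsilon Z_\Lambda=-D_\Lambda+M_\Lambda+O(2^{-\Lambda/3}),
\]
where
\[
 D_\Lambda=h\sum_i|b_i|^2,\qquad M_\Lambda=\sum_i\big(\sigma\varphi_\Lambda b_i,W(t_{i+1})-W(t_i)\big).
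\]
Also $D_\Lambda=\int_I|\varphi_\Lambda B(U)|^2dt+O(2^{-\Lambda/3})$. By Lemma~\ref{lem:rough} and Fatou's lemma, $\liminf\Lambda^{4\gamma-d}D_\Lambda>0$. In particular $D_\Lambda\ge\Lambda^{1-4\gamma}$ for large $\Lambda$.

The variables $D_\Lambda$ and $M_\Lambda$ are defined on the whole probability space. The latter is a stochastic integral with quadratic variation at most $C\Lambda^{-4\gamma}D_\Lambda$. Its exponential supermartingales with parameters $\pm\Lambda^{4\gamma}/(2C)$ yield
\[
 \Prb\big(|M_\Lambda|\ge D_\Lambda/2,\ D_\Lambda\ge\Lambda^{1-4\gamma}\big)\le2e^{-\Lambda/(8C)} .
\]
Hence, almost surely on our event, $Z_\Lambda$ has the sign $-\varepsilon$ for all large $\Lambda$.

This holds simultaneously for all rational $I$. If $t$ is regular and $U(t)\ne0$, the test is therefore valid on all sufficiently short rational intervals around $t$, and it identifies $U(t)$. If $U(t)=0$, there is no sign to find.
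\end{proof}

\subsection{Velocity Sensors}

\begin{proof}[Proof of Theorem~\ref{thm:no}]
Write $Y=\ell(U)$, where we may assume that the components of $\ell$ are linearly independent. We have $|\ell(\Phi_k)|\le C\lambda_k^{n/2}$, with $n=1$ if derivatives are recorded and $n=0$ otherwise. By assumption $\gamma>1+n/2$, so $\ell$ is bounded on $H^r$ for some $r\in(1+n,r_*)$.

As $U_0$ is smooth, the proof of Lemma~\ref{lem:reg}(ii) applies up to $t=0$. Thus $\ell(\nu AR+B(U))$ is continuous on $[0,T]$. The series defining $\ell(A\bar U)$ converges in mean square, because
\[
 \E\int_0^T|\ell(A\bar U)|^2dt\le C\sum_k\lambda_k^{n+1-2\gamma}<\infty .
\]
It follows that $dY=b\,dt+\ell(\sigma\,dW)$, where $b$ is adapted and $\int_0^T|b|^2dt<\infty$ almost surely. The Brownian motion $\ell(\sigma W)$ has an invertible covariance which does not depend on $\nu$.

Switch off the drift when $\int_0^t|b|^2dt'$ reaches $L$, apply Girsanov's theorem, and let $L\to\infty$. This shows that, for every $\nu$, the law of $Y$ is absolutely continuous with respect to the law $\mathsf W$ of $\ell(U_0)+\ell(\sigma W)$. The sets $\{\Psi=\nu\}$ are disjoint, so only countably many of them have positive $\mathsf W$-measure. This proves the first assertion. If $Y$ determined the flow, it would determine the pressure, and hence $\nu$ by Theorem~\ref{thm:pressure}(i).
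\end{proof}

\subsection{Inexact Observations}

\begin{Prop}\label{prop:stable}
Assume the hypotheses of Theorem~\ref{thm:point}, respectively Theorem~\ref{thm:pressure}(i). Suppose that the record is known on a fixed interval $(t-\delta,t]$ up to a uniform error $\epsilon$. There are estimators based on these data which converge to $U(t)$ in $H^s$, respectively to $\nu$, as $\epsilon\to0$, almost surely on the event that $t$ is regular.
\end{Prop}

\begin{proof}
Work on a compact interval of regular times ending at $t$. Suppose that two signals, given by linear or quadratic forms of norm at most one, are known within $\eta$. Apply $\Gamma_n$ to the approximations, with $n=\lceil\eta^{-1/3}\rceil$. By Lemma~\ref{lem:cov}, the result differs from the exact covariation by at most
\[
 C(n^2\eta+n^{-\kappa})\le\eta^{\kappa/4},\qquad\eta\le\eta_0,
\]
on an interval shortened at its left end by $2\eta^{1/3}$. The random threshold $\eta_0$ does not depend on the forms.

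For fixed $m$, the $m$th partial sum of \eqref{eq:series} and the denominator of \eqref{eq:nuhat} require finitely many such steps, together with rescalings and linear combinations with known coefficients. All tolerances, the total loss of time and the final error bound are thus deterministic functions of $m$ and $\epsilon$ which tend to zero with $\epsilon$. Choose a deterministic $m(\epsilon)\to\infty$ so slowly that they are all at most $1/m(\epsilon)$ for small $\epsilon$. The bounds are then valid for all sufficiently small $\epsilon$, and the claim follows from the two theorems.
\end{proof}

\begin{Rmk}
On regular intervals the signals are H\"older continuous with every exponent below $1/2$. Given $n$ equally spaced samples with independent centered Gaussian errors of fixed variance, averages over about $\sqrt n$ neighboring samples are uniformly within $n^{-1/5}$ of the signal there, with probability tending to one. Proposition~\ref{prop:stable} then gives weakly consistent estimators from noisy discrete data. Each use of $\Gamma$ costs a power of the accuracy, so this procedure is severely ill conditioned. We do not know the optimal rate.
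\end{Rmk}

\begin{Rmk}
Translation invariance enters the proof of Proposition~\ref{prop:cyclic} through \eqref{eq:leibniz}. Our argument therefore does not cover the no-slip boundary condition, which is treated in \cite{CGH}. We also do not know whether the single signal $P(t,0)$ determines the flow, or whether knowledge of $\sigma$ can be dispensed with.
\end{Rmk}

\begin{thebibliography}{99}\small
\bibitem{ACP} R. Altmeyer, I. Cialenco and G. Pasemann, Parameter estimation for semilinear SPDEs from local measurements, \emph{Bernoulli} 29 (2023).
\bibitem{AR} R. Altmeyer and M. Rei\ss, Nonparametric estimation for linear SPDEs from local measurements, \emph{Ann. Appl. Probab.} 31 (2021).
\bibitem{AL} J. Auerhan and D. L\'epingle, Les filtrations de certaines martingales du mouvement brownien dans $\mathbb R^n$, II, \emph{S\'eminaire de Probabilit\'es XV}, Springer, 1981.
\bibitem{AOT} A. Azouani, E. Olson and E. S. Titi, Continuous data assimilation using general interpolant observables, \emph{J. Nonlinear Sci.} 24 (2014).
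\bibitem{BCD} H. Bahouri, J.-Y. Chemin and R. Danchin, \emph{Fourier Analysis and Nonlinear Partial Differential Equations}, Springer, 2011.
\bibitem{BFLZ} H. Bessaih, B. Ferrario, O. Landoulsi and M. Zanella, Continuous data assimilation for 2D stochastic Navier-Stokes equations, arXiv:2512.15184.
\bibitem{BH} A. Biswas and J. Hudson, Determining the viscosity of the Navier-Stokes equations from observations of finitely many modes, arXiv:2211.15772.
\bibitem{CGH} I. Cialenco and N. Glatt-Holtz, Parameter estimation for the stochastically perturbed Navier-Stokes equations, \emph{Stochastic Process. Appl.} 121 (2011).
\bibitem{CHL} I. Cialenco, R. Hu and Q. Lin, Estimation of anisotropic viscosities for the stochastic primitive equations, arXiv:2309.06952.
\bibitem{CKX} D. Crisan, M. Kouritzin and J. Xiong, Nonlinear filtering with signal dependent observation noise, \emph{Electron. J. Probab.} 14 (2009).
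\bibitem{DZ} G. Da Prato and J. Zabczyk, \emph{Stochastic Equations in Infinite Dimensions}, 2nd ed., Cambridge University Press, 2014.
\bibitem{FT} C. Foias and R. Temam, Determination of the solutions of the Navier-Stokes equations by a set of nodal values, \emph{Math. Comp.} 43 (1984).
\bibitem{FR} P. K. Friz and J. C. Robinson, Parametrising the attractor of the two-dimensional Navier-Stokes equations with a finite number of nodal values, \emph{Physica D} 148 (2001).
\bibitem{HM} M. Hairer and J. C. Mattingly, Ergodicity of the 2D Navier-Stokes equations with degenerate stochastic forcing, \emph{Ann. of Math.} 164 (2006).
\bibitem{HK} R. Hermann and A. J. Krener, Nonlinear controllability and observability, \emph{IEEE Trans. Automat. Control} 22 (1977).
\bibitem{HKR} M. Huebner, R. Khasminskii and B. L. Rozovskii, Two examples of parameter estimation for stochastic partial differential equations, in \emph{Stochastic Processes}, Springer, 1993.
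\bibitem{HR} M. Huebner and B. L. Rozovskii, On asymptotic properties of maximum likelihood estimators for parabolic stochastic PDE's, \emph{Probab. Theory Related Fields} 103 (1995).
\bibitem{KR} I. Kukavica and J. C. Robinson, Distinguishing smooth functions by a finite number of point values, and a version of the Takens embedding theorem, \emph{Physica D} 196 (2004).
\bibitem{Liang} S. Liang, Forward and time-reversed path laws for the two-dimensional stochastic Navier-Stokes equations, arXiv:2612.45055.
\bibitem{MSW} V. R. Martinez, S. Strikwerda and X. Wan, Excitation and identifiability in the 2D Navier-Stokes equations, arXiv:2609.31230.
\bibitem{NS} T. H. Nguyen and A. Shirikyan, Viscosity estimation for 2D pipe flows I. Construction, consistency, asymptotic normality, arXiv:2407.07369.
\bibitem{PS} G. Pasemann and W. Stannat, Drift estimation for stochastic reaction-diffusion systems, \emph{Electron. J. Stat.} 14 (2020).
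\bibitem{PT} J. Posp\'i\v sil and R. Tribe, Parameter estimates and exact variations for stochastic heat equations driven by space-time white noise, \emph{Stoch. Anal. Appl.} 25 (2007).
\bibitem{Rom} M. Romito, An almost sure energy inequality for Markov solutions to the 3D Navier-Stokes equations, arXiv:0902.1407.
\bibitem{Tem} R. Temam, \emph{Navier-Stokes Equations and Nonlinear Functional Analysis}, 2nd ed., SIAM, 1995.
\bibitem{Yor} M. Yor, Les filtrations de certaines martingales du mouvement brownien dans $\mathbb R^n$, \emph{S\'eminaire de Probabilit\'es XIII}, Springer, 1979.
\end{thebibliography}

\end{document}
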